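\documentclass{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}

\begin{document}

\title{Optimal ordering of unequal platoons in a two-way connected car-following model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platoons on a road differ in size, but the stability criteria for the multi-platoon car-following (CF) model of Hui and Zhang cover only identical platoons. We ask in which order platoons of given sizes should be placed on a ring road. Without a backward connection, the order has no effect on the linear spectrum. We prove that it matters for every backward weight $p>0$. For long rings with bounded sizes that satisfy an explicit delay-dependent stability criterion with a margin, every order that damps disturbances fastest is unimodal. With two sizes the fastest order is the segregated one, and even mixing is asymptotically the slowest. We then study the critical sensitivity without delay, for two sizes with ratio $R$ and a fraction $f$ of large platoons. If $R\ge C_p(1+1/p)^{1/(2f)}$, segregation is asymptotically optimal among all orders, and even mixing can require a sensitivity larger by a factor of order $R/\ln^2R$. The exponent in this condition is sharp. Below it, in the limit of rare large platoons, optimal orders place the large platoons at explicit bounded spacings, even mixing is not optimal, and segregation can be worse than even mixing.
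\\\\
Keywords: CAV platoon, two-way communication, platoon order, linear stability
\end{abstract}

\section{Introduction}

Connected and autonomous vehicles (CAVs) can travel in platoons whose leaders exchange information with neighbouring platoons. Platoons form and split as vehicles enter and leave the road, so their sizes are generally unequal. An operator who assembles a convoy must then decide which platoon goes where.

Many CF models for this setting descend from the Optimal Velocity Model (OVM) \cite{bando}. A response to the vehicle behind was added in \cite{nakayama} and used for autonomous vehicles in \cite{zhu}. Hui and Zhang proposed a platoon in which every follower tracks the leader \cite{hz1}, and then coupled such platoons with no connection, a front connection or a two-way connection \cite{hz2}. They derived stability criteria for platoons of one common size. Their simulations of unconnected platoons among human-driven vehicles suggest that the distribution of platoons along the road has little effect.

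Heterogeneous traffic has mostly been analysed with forward coupling. The characteristic equation on a ring is then a product over the vehicles and does not depend on their order \cite{mason}. Critical penetration rates \cite{hayat} and long-wave criteria \cite{ehrhardt} have been obtained in this setting, and nonlinear effects of the vehicle sequence have been studied by simulation \cite{jiang}. For coupling in both directions, Baldivieso and Veerman \cite{baldivieso} found necessary stability conditions for periodic arrangements of two or three vehicle types.

The coupling matrix of the two-way model is, up to sign, the generator of a random walk on a cycle. Derrida \cite{derrida} computed the diffusion constant of such walks, and Goldsheid and Khoruzhenko \cite{gk} described the eigenvalues of asymmetric tridiagonal matrices through a logarithmic potential. Recently Kolchinsky, Ohga and Ito \cite{koi} confined the eigenvalues of a Markov cycle to sectors and an ellipse. Xu and Meng \cite{xumeng} tightened these bounds using the geometric means of the rates. The quantities in these bounds are unchanged when platoons are permuted, so the bounds cannot compare two orders. To our knowledge, the best order for a two-way connected ring has not been studied.

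This paper determines the best order for two objectives, in the following regimes. For the decay rate of a long ring that meets an order-independent stability criterion with a margin, platoons should be sorted by size (Theorem \ref{thm:rate}). For the critical sensitivity, with two sizes and no delay, the answer depends on the size ratio $R$ and the fraction $f$ of large platoons. Sorting is asymptotically optimal if $R$ is close to one or if $R\ge C_p(1+1/p)^{1/(2f)}$, and its advantage over even mixing is unbounded (Theorem \ref{thm:sort}). If $f\to0$ and $f\ln R$ tends to a positive limit below $\frac12\ln(1+1/p)$, the large platoons should instead form a regular grating with a spacing that we compute (Theorem \ref{thm:grating}).

Section \ref{sec:model} states the models. Section \ref{sec:stab} contains the results and their proofs. Section \ref{sec:num} evaluates the formulas for the parameters of \cite{hz2}, and Section \ref{sec:con} concludes.

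\section{Models for platoons of unequal size}\label{sec:model}

\subsection{General assumptions}

There are $m\ge3$ platoons on a single-lane ring road, indexed modulo $m$. Platoon $i$ has $N_i$ vehicles and follows platoon $i+1$. We call the multiset of sizes the \emph{fleet} and the cyclic sequence $(N_i)$ its \emph{order}. Write
\[
S=\sum_iN_i,\qquad G=\Big(\prod_iN_i\Big)^{1/m},\qquad N_{\min}=\min_iN_i,\qquad N_{\max}=\max_iN_i .
\]
Let $X_i$ be the position of the leader of platoon $i$. As in \cite{hz1,hz2}, the vehicle $j$ places behind this leader obeys
\begin{equation}\label{follower}
\ddot x_{i,j}=a\Big[V\Big(\frac{X_i-x_{i,j}}{j}\Big)-\dot x_{i,j}\Big],\qquad 1\le j<N_i ,
\end{equation}
where $a>0$ is the sensitivity and $V$ is the optimal velocity function. We linearize about the uniform flow with headway $h$ and assume $\kappa=V'(h)>0$. Translation along the ring gives a simple characteristic root $0$. The ring is \emph{stable} if all other roots have negative real part. Its \emph{decay rate} $\delta$ is minus the largest of these real parts.

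\subsection{Multi-platoon: no inter-connection}

Each leader follows the last vehicle of the platoon ahead by the OVM. The characteristic equation of the leaders and last vehicles is
\[
\prod_i(1+s)\big(1+(N_i-1)s\big)=1,\qquad s=\frac{\lambda^2+a\lambda}{a\kappa},
\]
and the other vehicles do not act back on them. As in \cite{mason}, the spectrum is independent of the order.

\subsection{Multi-platoon: two-way inter-connection}

The distance $\Delta_i=X_i-X_{i-1}$, measured along the ring, spans $N_i$ headways. With backward weight $p\ge0$ and a common delay $t_d\ge0$, the leaders obey
\begin{equation}\label{leader}
\ddot X_i=a\Big[(1+p)V\Big(\frac{\Delta_{i+1}(t-t_d)}{N_{i+1}}\Big)-pV\Big(\frac{\Delta_i(t-t_d)}{N_i}\Big)-\dot X_i\Big].
\end{equation}
This is the two-way model of \cite{hz2}. We divide each distance by the number of headways it spans, so that uniform flow remains an equilibrium for unequal sizes.

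Put $\ell=1+2p$, $D=\operatorname{diag}(N_i)$ and $(Ku)_i=\ell u_i-(1+p)u_{i+1}-pu_{i-1}$. The perturbations $u_i$ of $\Delta_i/N_i$ satisfy
\[
\ddot u+a\dot u=-a\kappa D^{-1}Ku(t-t_d),\qquad \sum_iN_iu_i=0 .
\]
The matrix $-D^{-1}K$ is an irreducible Markov generator, so its zero eigenvalue is simple. The characteristic roots of \eqref{follower}, \eqref{leader} are $0$, $-a$, the roots of $\lambda^2+a\lambda+a\kappa/j=0$ for $1\le j<N_{\max}$, and the roots of
\begin{equation}\label{char}
\lambda^2+a\lambda+a\kappa z\,e^{-\lambda t_d}=0,
\end{equation}
where $z$ ranges over the nonzero eigenvalues of $D^{-1}K$. Only \eqref{char} can cause instability.

For the front connection $p=0$, the eigenvalues solve $\prod_i(1-N_iz)=1$, and the order again has no effect. \emph{From now on $p>0$.}

\subsection{Orders}

An order is \emph{unimodal} if, for every $s$, the platoons of size at least $s$ are consecutive. The \emph{sorted} order places the platoons, from largest to smallest, at positions $0,1,-1,2,-2,\dots$. With two sizes, the only unimodal order up to rotation is the sorted one, which segregates the fleet into two blocks. If $n$ of the $m$ platoons are large, the \emph{evenly mixed} order places them at the positions $\lfloor jm/n\rfloor$.

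\section{Stability analysis}\label{sec:stab}

We write $z=x+\ii y$ and use the constants
\[
\tau=\frac1a+t_d,\qquad c=\sqrt{p(1+p)},\qquad \rho=\frac p{1+p},\qquad g=\frac12\ln\frac1\rho,\qquad r_\pm=\ell\pm2c .
\]
They satisfy $r_+r_-=1$, $1+p=ce^g$, $\ell=2c\cosh g$ and $1=2c\sinh g$. Long waves will depend on the order through
\begin{equation}\label{E}
E=\sum_{i=1}^m\sum_{d\in\mathbb Z}\rho^{|d|}N_iN_{i+d}.
\end{equation}
The Fourier transform of $\rho^{|d|}$ is positive and attains its maximum $\ell$ at zero. Hence
\begin{equation}\label{Ebounds}
\ell S^2/m\le E\le\ell\sum_iN_i^2 .
\end{equation}

\subsection{Spectrum of the coupling matrix}

The first lemma is a periodic version of the potential representation in \cite{gk}. It holds for all positive real sizes. Let
\[
M_i=\begin{pmatrix}\ell-N_iz&-c^2\\1&0\end{pmatrix},\qquad P(z)=\operatorname{tr}(M_m\cdots M_1),\qquad \mathcal D=\mathbb C\setminus[r_-/N_{\max},\infty).
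\]

\begin{lemma}\label{lem:pot}
There is a probability measure $\nu$ such that the functions
\[
\Psi(z)=\int\Log(1-tz)\,d\nu(t),\qquad \gamma=\re\Psi,\qquad \zeta=(1+p)e^{\Psi}
\]
on $\mathcal D$ have the following properties.
\begin{enumerate}[(a)]
\item $|\zeta|>c$, and $M_m\cdots M_1$ has the eigenvalues $\zeta^m$ and $(c^2/\zeta)^m$. Repeating the order several times leaves $\Psi$ unchanged.
\item A point $z\in\mathcal D$ is an eigenvalue of $D^{-1}K$ if and only if $m\Psi(z)\in2\pi\ii\mathbb Z$.
\item $\int t\,d\nu=S/m$, \ $\int t^2\,d\nu=E/m$, \ and \ $\int\ln t\,d\nu=\ln\big(G/(1+p)\big)$.
\item $\nu$ is the average of $m$ probability measures, the $i$-th of which is supported in $[r_-N_i,r_+N_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $(H_\phi u)_i=\ell u_i-ce^{\ii\phi}u_{i+1}-ce^{-\ii\phi}u_{i-1}$. This matrix is Hermitian with spectrum in $[r_-,r_+]$, and so is its inverse. Let $\nu$ be the empirical eigenvalue distribution of $T_\phi=D^{1/2}H_\phi^{-1}D^{1/2}$, averaged over $\phi\in[0,2\pi]$. By the min--max principle, the $j$-th smallest eigenvalue of $T_\phi$ lies between $r_-$ and $r_+$ times the $j$-th smallest size. This proves (d).

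The expansion of a cyclic tridiagonal determinant gives
\[
\det(K-zD)=P(z)-(1+p)^m-p^m,\qquad \det(H_\phi-zD)=P(z)-2c^m\cos m\phi .
\]
By (d), the second determinant does not vanish on $\mathcal D$ for any $\phi$. So $P=Z+c^{2m}/Z$ on $\mathcal D$ for a unique analytic $Z$ with $|Z|>c^m$. Since $\det K=0$, we have $Z(0)=(1+p)^m$. By Jensen's formula, the average of $\ln|\det(H_\phi-zD)|$ over $\phi$ is $\ln|Z(z)|$. Therefore $m\gamma=\ln|Z/Z(0)|$, and by analyticity $Z=\zeta^m$. Repeating the order $q$ times replaces $Z$ by $Z^q$. This proves (a). The first determinant vanishes exactly when $Z=(1+p)^m$, which proves (b).

Finally,
\[
(H_\phi^{-1})_{ij}=\sum_{d\equiv j-i\ (\mathrm{mod}\ m)}\rho^{|d|/2}e^{\ii d\phi}.
\]
Averaging $\operatorname{tr}T_\phi$, $\operatorname{tr}T_\phi^2$ and $\ln\det T_\phi$ over $\phi$ gives (c).
\end{proof}

A subscript $0$ on $\nu$, $\gamma$ or $\zeta$ refers to the fleet with all sizes equal to $1$. In that case $\nu_0$ is the law of $1/(\ell-2c\cos\phi)$ for uniform $\phi$, and
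\begin{equation}\label{hom}
\ell-z=2c\cosh\Theta,\quad \re\Theta\ge0,\qquad \zeta_0=ce^\Theta,\qquad \gamma_0=\re\Theta-g .
\end{equation}
Thus $\gamma_0$ extends continuously to $\mathbb C$ and $\gamma_0\ge-g$. Its zero set is the ellipse $y^2=2x/\ell-x^2/\ell^2$.

The next bound is of the kind proved in \cite{koi,xumeng}, and we do not claim it as new. We give a short proof of the form that we need.

\begin{lemma}\label{lem:ell}
Let $x_+=2\ell/N_{\min}$. Every nonzero eigenvalue of $D^{-1}K$ satisfies
\begin{equation}\label{ellipse}
0<x\le x_+,\qquad y^2\le\frac{2x}{\ell G}\Big(1-\frac x{x_+}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Gershgorin's theorem covers real eigenvalues. For the others, put $w=(\ell-\zeta-c^2/\zeta)/G$ and $I=[r_-/N_{\max},r_+/N_{\min}]\subset(0,x_+)$. Near the real axis to the right of $I$ we have $\zeta=-(1+p)\exp\int\Log(tz-1)\,d\nu$. So $w$ is analytic on $\mathbb C\setminus I$ and real on $\mathbb R\setminus I$.

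If $y>0$, then $\im\Psi\in(-\pi,0)$ and $|\zeta|>c$, so $\im w>0$. By Lemma \ref{lem:pot}(c), $w/z\to1$ at infinity. The Nevanlinna representation gives a real constant $w_0$ and a finite measure $\mu\ge0$ on $I$ with
\[
w(z)=z+w_0+\int\frac{d\mu(s)}{s-z}.
\]
Let $J=1+\int|s-z|^{-2}d\mu(s)\ge1$. Then $\im w=Jy$, and for real $x'\notin I$,
\begin{equation}\label{nev}
\re w(z)-w(x')=J(x-x')-|z-x'|^2\int\frac{d\mu(s)}{|s-z|^2(s-x')}.
\end{equation}
We have $w(0)=0$. The ordered eigenvalues of $T_\phi$ dominate those of $N_{\min}H_\phi^{-1}$, so
\[
\int\ln(tx_+-1)\,d\nu\ge\gamma_0(2\ell)=0 .
\]
Hence $\zeta(x_+)\le-(1+p)$ and $w(x_+)\ge2\ell/G$.

At an eigenvalue with $y>0$ we have $\zeta=(1+p)e^{-\ii\theta}$ with $0<\theta<\pi$, so $Gw=\ell(1-\cos\theta)+\ii\sin\theta$. Using \eqref{nev} with $x'=0$ and $x'=x_+$, we get
\[
GJy=\sin\theta,\qquad GJx\ge\ell(1-\cos\theta),\qquad GJ(x_+-x)\ge\ell(1+\cos\theta).
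\]
Therefore $y^2/x+y^2/(x_+-x)\le2/(\ell GJ)$, which implies \eqref{ellipse}.
\end{proof}

\subsection{A criterion valid for every order}

Before comparing orders, we identify a range in which all of them are stable.

\begin{theorem}\label{thm:all}
Let $\eta=2\kappa\tau/(\ell G)$ and $b=2\ell\kappa t_d/N_{\min}$. The two-way model is stable in every order if
\begin{equation}\label{crit}
\eta<1\qquad\text{and}\qquad 2b<1+\sqrt{1-\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the connected set
\[
\Omega=\{z:\ x>0,\ \ \kappa t_dx<1,\ \ \kappa\tau y^2<x(1-\kappa t_dx)^2\}.
\]
We first show that for $z\in\Omega$ all roots of \eqref{char} have negative real part. Roots with $\re\lambda\ge0$ obey $|\lambda||\lambda+a|\le a\kappa|z|$. For small $z>0$ the only root near zero is $-\kappa z+O(z^2)$, so the claim holds there. By continuity it remains to exclude a root $\lambda=\ii\omega$ for $z\in\Omega$. By conjugation we may assume $\omega>0$.

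Put $\psi=\arctan(\omega/a)$, $\phi=\omega t_d$, $\chi=\psi+\phi$ and $r=\omega/\cos\psi$. Equation \eqref{char} gives $\kappa x=r\sin\chi>0$ and $\kappa|y|=r|\cos\chi|$. We use the two inequalities
\[
\sin\psi+\phi\cos\psi\ge\sin\chi,\qquad |\cos\chi|\ge\cos\psi-\phi\sin\chi .
\]
The first follows from the addition formula. For $\chi\le\pi/2$ the second follows from the mean value theorem. For $\chi>\pi/2$ we have $\phi\ge\pi/2-\psi\ge\cos\psi$, so its right side is at most $1-\sin\chi\le|\cos\chi|$. Since $\kappa t_dx=\phi\sin\chi/\cos\psi<1$, we obtain
\[
\kappa^2\tau y^2=r(\sin\psi+\phi\cos\psi)\frac{\cos^2\chi}{\cos^2\psi}\ge\kappa x(1-\kappa t_dx)^2 .
\]
This contradicts $z\in\Omega$.

Now let $z$ satisfy \eqref{ellipse} and put $s=x/x_+$. Then $\kappa t_dx=bs$ and $\kappa\tau y^2\le\eta x(1-s)$. So $z\in\Omega$ if $bs+\sqrt{\eta(1-s)}<1$ on $[0,1]$. The maximum of this expression is $\sqrt\eta$ if $2b\le\sqrt\eta$, and $b+\eta/(4b)$ otherwise. In both cases \eqref{crit} makes it less than $1$.
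\end{proof}

\begin{remark}
For identical platoons and $t_d=0$, condition \eqref{crit} is the criterion $a>2\kappa/(\ell N)$ of \cite[Theorem 3.2]{hz2}. The second inequality has no counterpart there, because higher orders of the delay are neglected. Some such condition is needed. For even $m$ the number $2\ell/N$ is an eigenvalue, and for $t_d>0$ equation \eqref{char} has unstable roots when $z>0$ is large.
\end{remark}

\subsection{Order and decay rate}

\begin{theorem}\label{thm:rate}
Fix $a,\kappa,p>0$, $t_d\ge0$, an integer $\bar N$ and $\varepsilon>0$. Consider fleets with sizes at most $\bar N$ such that $\eta\le1-\varepsilon$ and $2b\le1+\sqrt{1-\eta}-\varepsilon$. As $m\to\infty$, uniformly over these fleets and all their orders,
\begin{equation}\label{rate}
\delta=\frac{2\pi^2\kappa}{S^3}\,(E-2\kappa\tau S)+O(m^{-4}).
\end{equation}
Moreover, for all sufficiently large $m$ the following hold.
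\begin{enumerate}[(a)]
\item Every order that maximizes $\delta$ is unimodal. In particular, for two sizes the sorted order is the unique maximizer up to rotation.
\item For any number of sizes, the sorted order maximizes $\delta$ up to $O(m^{-4})$.
\item For two sizes, the evenly mixed order minimizes $\delta$ up to $O(m^{-4})$.
\end{enumerate}
\end{theorem}

The coefficient in \eqref{rate} contains the diffusion constant of \cite{derrida}. To optimize it we use the classical two-point rearrangement method (see \cite{hlp,pruss} for the rearrangement inequalities) and Hubbard's convexity argument \cite{hubbard}. The uniform error term allows an exact comparison of orders in (a).

\begin{proof}
\emph{Roots away from zero.} For each $r>0$, the roots with $|\lambda|\ge r$ have real parts below a negative constant that is independent of the fleet and the order. This is clear for $-a$ and for the finitely many follower roots. Suppose it fails for \eqref{char}. Since $z$ is bounded, a subsequence of roots converges to a purely imaginary root $\lambda\ne0$. The limit of $z$ is nonzero and satisfies \eqref{ellipse} for limiting values of $G$ and $N_{\min}$, which still satisfy \eqref{crit}. This was excluded in the proof of Theorem \ref{thm:all}.

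\emph{Roots near zero.} Solve \eqref{char} for $z$ and substitute into $\Psi$. By Lemma \ref{lem:pot}(c),
\[
\Phi(\lambda):=\Psi\Big(-\frac{\lambda(1+\lambda/a)e^{\lambda t_d}}\kappa\Big)
=\frac S{m\kappa}\lambda-\frac{E-2\kappa\tau S}{2m\kappa^2}\lambda^2+O(\lambda^3).
\]
By Lemma \ref{lem:pot}(d), $\Phi$ is analytic and uniformly bounded on a fixed disc. Also $\Phi'(0)\ge1/\kappa$. So $\Phi$ is injective on a smaller fixed disc, and its inverse is analytic and uniformly bounded on a fixed disc. By Lemma \ref{lem:pot}(b), the nonzero roots near zero are $\lambda(\theta)=\Phi^{-1}(\ii\theta)$ with $\theta=2\pi j/m$ and $j\ne0$. The Taylor coefficients of $\Phi$ are real, so $\re\lambda(\theta)$ is even, and
\[
\re\lambda(\theta)=-d_2\theta^2+O(\theta^4),\qquad d_2=\frac{m^2\kappa(E-2\kappa\tau S)}{2S^3}.
\]
By \eqref{Ebounds} and $S/m\ge G$, we have $E-2\kappa\tau S\ge\ell GS(1-\eta)\ge\varepsilon S$. Hence $d_2\ge\kappa\varepsilon/(2\bar N^2)$, and $\re\lambda(\theta)$ decreases in $|\theta|$ on a fixed interval. For large $m$ the decay rate is therefore attained at $j=\pm1$. This proves \eqref{rate}.

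\emph{Reflections.} Write $E=\sum_{i,j=1}^mW(i-j)N_iN_j$, where $W$ is $m$-periodic and
\[
W(d)=\frac{\rho^d+\rho^{m-d}}{1-\rho^m},\qquad 0\le d\le m .
\]
This kernel decreases strictly with circular distance. Take a reflection $i\mapsto\bar i$ of the ring, let $\mathcal H$ be one open side of its axis, and put $e_i=N_i-N_{\bar i}$. Splitting $(N_i)$ into its even and odd parts gives
\begin{equation}\label{refl}
E=E_{\rm even}+\frac12\sum_{i,j\in\mathcal H}\big(W(i-j)-W(i-\bar j)\big)e_ie_j .
\end{equation}
All coefficients in this sum are positive. Exchanging $N_i$ and $N_{\bar i}$ changes the sign of $e_i$ and leaves $E_{\rm even}$ unchanged. So moving the larger platoon of every pair into $\mathcal H$ does not decrease $E$.

(a) If an order is not unimodal, there are $s$ and $i\ne j$ with $N_i<s\le N_{i+1}$ and $N_j<s\le N_{j+1}$. The positions $i$ and $j$ have circular distance at least $2$. Use the reflection with $\bar i=j+1$ and $\overline{i+1}=j$. Then $e_i\le-1$ and $e_{i+1}\ge1$, and $i$ and $i+1$ lie on the same side of the axis. By \eqref{refl}, the move above raises $E$ by at least $2(W(1)-W(2))$, which tends to $2\rho(1-\rho)>0$. By \eqref{rate}, it raises $\delta$ by at least a positive constant times $m^{-3}$ when $m$ is large.

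(b) Among the maximizers of $E$, choose one that minimizes $\sum_iN_i\operatorname{dist}(i,\frac14)$, with distance measured on the circle of length $m$. Suppose $i$ is closer to $\frac14$ than $j$ is, and $N_i<N_j$. Apply the move for the reflection exchanging $i$ and $j$, with $\mathcal H$ the side containing $\frac14$. This keeps $E$ maximal and lowers the chosen sum, a contradiction. So the sorted order maximizes $E$, and \eqref{rate} gives (b).

(c) Let the sizes be $A<B$, and list the positions of the large platoons increasingly as $n_j$, with $n_{j+n}=n_j+m$. Up to a term independent of the order,
\[
E=2(B-A)^2\sum_{r\ge1}\sum_{j=1}^n\rho^{\,n_{j+r}-n_j}.
\]
For each $r$ the exponents add up to $rm$. By convexity, the inner sum is smallest when they differ by at most one. This holds for every $r$ when $n_j=\lfloor jm/n\rfloor$.
\end{proof}

\subsection{Order and critical sensitivity}

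We now ask whether the order can decide stability itself. In this subsection $t_d=0$. The criteria of \cite{hz2} hold for any number of platoons. Accordingly, we define the \emph{critical sensitivity} $a^*$ of an order as the least number such that, for all $a>a^*$, every ring obtained by repeating the order is stable.

\begin{lemma}\label{lem:crit}
For every order,
\begin{equation}\label{astar}
a^*=\kappa\sup\{y^2/x:\ y>0,\ \gamma(z)\le0\},
\end{equation}
and
\begin{equation}\label{sandwich}
a_0:=\frac{2\kappa S}{\ell\sum_iN_i^2}\le\frac{2\kappa S}E\le a^*\le\frac{2\kappa}{\ell G}.
\end{equation}
\end{lemma}

\begin{proof}
For $t_d=0$, both roots of \eqref{char} have negative real part exactly when $\kappa y^2<ax$. By Lemma \ref{lem:pot}, the non-real eigenvalues of the repeated rings are the non-real points with $\Psi\in2\pi\ii\mathbb Q$. These are dense in $\{\gamma=0,\ y\neq0\}$, because $\Psi$ is an open map. For $y>0$, the function $\gamma$ increases strictly to infinity in $y$, and it is positive when $x\le0$. This proves \eqref{astar}.

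On the parabola $y^2=\alpha x$,
\begin{equation}\label{parab}
\gamma=\frac12\int\ln\big(1+(\alpha t^2-2t)x+t^2x^2\big)d\nu(t)=\frac{\alpha E-2S}{2m}\,x+O(x^2).
\end{equation}
This is negative for small $x>0$ if $\alpha<2S/E$, which gives the middle inequality in \eqref{sandwich}. The other two follow from \eqref{Ebounds} and Theorem \ref{thm:all}.
\end{proof}

From here on the fleet has $n$ platoons of size $B$ and $m-n$ platoons of size $A<B$. Put $R=B/A$ and $f=n/m$. By \eqref{sandwich}, the critical sensitivities of two orders differ by a factor of at most $R$. The next theorem shows that this bound can be attained up to logarithms.

\begin{theorem}\label{thm:sort}
For every $p>0$ there is a constant $C_p\ge1$ with the following properties.
\begin{enumerate}[(a)]
\item Fix $A$, $B$ and a rational $f\in(0,1)$. Suppose that
\[
R\ge C_p\,\rho^{-1/(2f)}\qquad\text{or}\qquad R\le1+1/C_p .
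\]
Then the critical sensitivity of the sorted order tends to $a_0$ as $m\to\infty$. By \eqref{sandwich}, no order has a critical sensitivity below $a_0$.
\item Let $f=1/k$, where $k\ge3$ is an integer with $\rho^{-k}\ge100$, and let $R\ge C_p\rho^{-k/2}$. Then the evenly mixed order satisfies
\[
\frac{a^*}{a_0}\ge\frac{c^4}{400\,\ell^2}\cdot\frac{\rho^{-k}}{k^2R}.
\]
For $R=\lceil C_p\rho^{-k/2}\rceil$, this is at least $R/\ln^2R$ times a positive constant depending only on $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may take $A=\kappa=1$. Then
\begin{equation}\label{a0}
a_0=\frac2\ell\cdot\frac{1-f+fR}{1-f+fR^2},\qquad a_0\le\frac2\ell\le Ra_0\le\frac2\ell\Big(1+\frac1{fR}\Big).
\end{equation}
If $R\ge C_p\rho^{-1/(2f)}=C_pe^{g/f}$, then $fR\ge C_pg$. So $fR$ is as large as we wish when $C_p$ is large.

(a) Put $\Gamma(x,\alpha)=\gamma_0(x+\ii\sqrt{\alpha x})$. We first prove that, for $C_p$ large enough,
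\begin{equation}\label{key}
(1-f)\,\Gamma(x,a_0)+f\,\Gamma(Rx,Ra_0)\ge0\qquad\text{for all }x>0 .
\end{equation}
By \eqref{parab},
\[
\Gamma(x,\alpha)=(\ell\alpha/2-1)x+x^2q(x,\alpha),
\]
where $q$ is continuous on $[0,r_-/2]\times[0,\infty)$. Since $\Gamma$ vanishes for $\alpha=2/\ell-x/\ell^2$, we have $q(0,2/\ell)=1/(2\ell)$. Choose $x_0\in(0,r_-/2]$ and $\varepsilon_0>0$ such that $q\ge1/(4\ell)$ for $x\le x_0$ and $|\alpha-2/\ell|\le\varepsilon_0$. By \eqref{a0}, the linear terms in \eqref{key} cancel. For $Rx\le x_0$, its left side therefore equals
\begin{equation}\label{quad}
x^2\big[(1-f)\,q(x,a_0)+fR^2q(Rx,Ra_0)\big].
\end{equation}
We also note that $\Gamma(x,2/\ell)>0$ for all $x>0$, because this parabola lies outside the ellipse $\gamma_0=0$.

Suppose $R\ge C_pe^{g/f}$. For large $C_p$, \eqref{a0} gives $|Ra_0-2/\ell|\le\varepsilon_0$. Also $q(x,a_0)$ is bounded on $[0,x_0]$ by a constant depending only on $p$. So \eqref{quad} is positive for large $C_p$.

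Now let $Rx\ge x_0$. As $s\to\infty$, we have $e^{\Gamma(s,2/\ell)}/s\to1/(1+p)$. Hence there is $c_1>0$, depending only on $p$, with $\Gamma(s,2/\ell)\ge\ln(1+c_1s)$ for all $s\ge x_0$. Since $\Gamma$ increases in $\alpha$, it follows that
\[
\Gamma(Rx,Ra_0)\ge\ln(1+c_1Rx).
\]
By \eqref{hom}, $\gamma_0$ is concave on $[0,r_-]$, with end values $0$ and $-g$, and $\gamma_0\ge-g$ everywhere. Hence
\[
\Gamma(x,a_0)\ge\gamma_0(x)\ge-g\min(1,x/r_-).
\]
If $C_pc_1r_-\ge1$, then $f\ln(1+c_1Rr_-)\ge g$. Concavity and monotonicity of the logarithm give $f\ln(1+c_1Rx)\ge g\min(1,x/r_-)$. This proves \eqref{key} in the first case.

Suppose instead that $R\le1+1/C_p$. For large $C_p$, both $a_0$ and $Ra_0$ are close to $2/\ell$, so \eqref{quad} is positive. If $Rx\ge x_0$, then $x\ge x_0/2$. For $\alpha$ close to $2/\ell$, continuity gives $\Gamma(s,\alpha)>0$ on $x_0/2\le s\le2r_+$. For $s>2r_+$ the same holds because $|1-tz|>1$ whenever $t\ge r_-$ and $|z|>2r_+$. This proves \eqref{key} in the second case.

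We now pass to the sorted ring. The matrix $T_\phi^{-1}=D^{-1/2}H_\phi D^{-1/2}$ differs from the direct sum of the corresponding matrices of two homogeneous rings only in entries that join the four ends of the two blocks. The difference has rank at most $4$. By eigenvalue interlacing, $\nu$ converges weakly to the mixture of $\nu_0$ and its dilation by $R$, with weights $1-f$ and $f$. All supports lie in $[r_-,r_+R]$. Hence $E/m\to\ell(1-f+fR^2)$, and
\[
\gamma(z)\to(1-f)\gamma_0(z)+f\gamma_0(Rz)
\]
locally uniformly for $y>0$.

Fix $\alpha>a_0$ and consider the parabola $y^2=\alpha x$, $y>0$. By \eqref{parab}, $\gamma>0$ on a fixed initial arc of it for all large $m$. Also $\gamma>0$ for $|z|>2r_+$. On the remaining compact arc, the limit of $\gamma$ is positive by \eqref{key} and strict monotonicity in $y$. So for large $m$ we have $\gamma>0$ on and above the parabola, and $a^*\le\alpha$ by \eqref{astar}. This proves (a).

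(b) By Lemma \ref{lem:pot}(a), it suffices to use one period $(R,1,\dots,1)$ of length $k$. With $\Theta$ as in \eqref{hom}, the trace is
\[
c^{-k}P(z)=2\cosh k\Theta-\frac{(R-1)z}{c}\,\frac{\sinh k\Theta}{\sinh\Theta}.
\]
Choose
\[
\Theta=\sigma-\ii\theta,\qquad \theta=\frac{\pi\lfloor k/2\rfloor}k\in\Big[\frac\pi3,\frac\pi2\Big],\qquad \sigma=\frac{c}{10\ell}\cdot\frac{e^{kg}}{kR}.
\]
Then $k\sigma\le1$. Since $k\theta$ is a multiple of $\pi$, we have $|\cosh k\Theta|\le1.6$ and $|\sinh k\Theta|\le1.2\,k\sigma$. Also $|\sinh\Theta|\ge0.86$ and $|z|\le3\ell$. Thus $c^{-k}|P|\le4+e^{kg}/2$. As $e^{kg}\ge10$, we get
\[
|\zeta|^k\le|P|+c^k\le c^ke^{kg}=(1+p)^k,
\]
that is, $\gamma(z)\le0$. At this point $x\le\ell$ and $y=2c\sinh\sigma\sin\theta\ge c\sigma$. By \eqref{astar},
\[
a^*\ge\frac{c^2\sigma^2}\ell=\frac{c^4\rho^{-k}}{100\,\ell^3k^2R^2}.
\]
For large $C_p$, \eqref{a0} gives $a_0\le4/(\ell R)$, and the stated inequality follows. For $R=\lceil C_p\rho^{-k/2}\rceil$ we have $\rho^{-k}\ge R^2/(C_p+1)^2$ and $k\le(\ln R)/g$, which gives the last claim.
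\end{proof}

The large-ratio condition of Theorem \ref{thm:sort} reads $f\ln R\ge g+O(f)$. We now treat $f\ln R<g$ for rare large platoons. For $0<\beta<g$, define $\sigma>0$ and $\theta\in(0,\pi/2)$ by
\[
\sigma=g-\beta,\qquad \cos\theta=\chi-\sqrt{\chi^2-1},\qquad\text{where }\chi=\frac{\cosh g}{\cosh\sigma},
\]
and put
\begin{equation}\label{xi}
\xi_\beta=e^{-2\sigma+2\ii\theta},\qquad \Lambda(\beta)=\frac{4c\,\sinh^2\sigma\,\cos\theta}{\cosh\sigma}.
\end{equation}
Both $\sinh^2\sigma/\cosh\sigma$ and $\cos\theta$ have negative derivative in $\beta$. So $\Lambda$ is smooth, positive, and $\Lambda'<0$. We describe an order by the spacings $k_1,\dots,k_n\ge1$ between the positions of consecutive large platoons, so that $\sum_jk_j=m$.

\begin{theorem}\label{thm:grating}
Fix $p>0$ and $0<\beta<g$. Consider a sequence of two-size fleets with $n\to\infty$, $f\to0$ and $f\ln R\to\beta$. There is a constant $h_\beta$, depending only on $p$ and $\beta$, such that uniformly over all orders
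\begin{equation}\label{expand}
\frac{Aa^*}\kappa=\Lambda(f\ln R)-f\,|\Lambda'(\beta)|\Big(h_\beta+\frac1n\sum_{j=1}^n\ln|1-\xi_\beta^{k_j}|\Big)+o(f).
\end{equation}
The set $\mathcal K_\beta$ of integers $k\ge1$ that maximize $|1-\xi_\beta^k|$ is finite and nonempty, and the following hold.
\begin{enumerate}[(a)]
\item In every order that minimizes $a^*$, all but $o(n)$ spacings belong to $\mathcal K_\beta$. Conversely, an order with $n-1$ spacings equal to one $k\in\mathcal K_\beta$ minimizes $Aa^*/\kappa$ up to $o(f)$.
\item The evenly mixed order is eventually not optimal.
\item For all sufficiently small $\beta$, the sorted order eventually has a larger $a^*$ than the evenly mixed order. Moreover $\min\mathcal K_\beta\to\infty$ as $\beta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A=\kappa=1$ and an arbitrary sequence of orders. Note that $R\to\infty$.

\emph{Expansion of $\gamma$.} Let $z$ range over a compact subset of the upper half-plane. Start from $v_0$ with $\im v_0<0$ and iterate
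\[
v_i=\ell-N_iz-c^2/v_{i-1}
\]
around the ring repeatedly. Then $\im v_i\le-y$ for $i\ge1$, and $M_i(v_{i-1},1)^T=v_{i-1}(v_i,1)^T$. Choose $v_0$ so that $(v_0,1)^T$ is not an eigenvector for the smaller eigenvalue of $M_m\cdots M_1$. By Lemma \ref{lem:pot}(a), $\ln|\zeta|$ is then the long-run average of $\ln|v_i|$.

At a large platoon, $v_i=-Rz+O(1)$. If the next $k-1$ platoons are small, induction gives
\[
v_{i+1}\cdots v_{i+k-1}=U_{k-1}-\frac{c^2U_{k-2}}{v_i},\qquad U_j=\zeta_0^{\,j}\,\frac{1-\xi^{j+1}}{1-\xi},\qquad \xi=e^{-2\Theta}.
\]
On our compact set $|\xi|$ is bounded away from $1$. So $U_{k-2}/U_{k-1}$ is bounded uniformly in $k$, and the product equals $U_{k-1}(1+O(1/R))$. Summing logarithms over one period, we find
\begin{equation}\label{gam}
\gamma(z)=\gamma_0(z)+f\ln R+fF(z)+O(f/R),
\end{equation}
where
\[
F(z)=\ln\Big|\frac z{\zeta_0(1-\xi)}\Big|+\frac1n\sum_j\ln|1-\xi^{k_j}| .
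\]
The functions $F$ are bounded and equicontinuous on the compact set, uniformly over all orders.

\emph{The limiting problem.} By \eqref{hom}, the set $\{\gamma_0\le-\beta\}$ is bounded by the ellipse $z=\ell-2c\cosh(\sigma-\ii\phi)$. On this ellipse
\[
\frac{y^2}x=\frac{2c\sinh^2\sigma}{\cosh\sigma}\cdot\frac{1-\cos^2\phi}{\chi-\cos\phi}.
\]
For $0<\phi<\pi$ the last fraction has its unique maximum $2\cos\theta$ at $\phi=\theta$. So on the upper half of the set, $y^2/x$ has maximum $\Lambda(\beta)$, attained at a unique point $z_\beta$. This point depends continuously on $\beta$, and $\xi(z_\beta)=\xi_\beta$.

\emph{Localization.} Put $\alpha=\Lambda(\beta)/2$ and $\mathcal W=\{y>0,\ \gamma\le0,\ y^2\ge\alpha x\}$. We claim that $\mathcal W$ eventually lies in a fixed compact subset of the upper half-plane. As before, $|z|\le2r_+$ on $\mathcal W$. Fix $x_1\in(0,r_-/2]$ with $2r_+x_1<\beta$, and let $0<x\le x_1$ and $y^2\ge\alpha x$.

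By Lemma \ref{lem:pot}(d), $\nu$ has mass $1-f$ on $t\le r_+$, where $\ln|1-tz|\ge-2r_+x$. It has mass $f$ on $t\ge r_-R$, where $|1-tz|^2\ge1+\alpha t^2x/2$ once $r_-R\ge4/\alpha$. Hence
\[
\gamma(z)\ge-2r_+x+\frac f2\ln\big(1+\alpha r_-^2R^2x/2\big).
\]
The right side is concave in $x$ and vanishes at $0$. Its value at $x_1$ tends to $\beta-2r_+x_1>0$. So it is eventually positive on $(0,x_1]$. Thus $x>x_1$ on $\mathcal W$, which proves the claim.

\emph{Proof of \eqref{expand}.} Fix $\varepsilon>0$ and put $\beta'=f\ln R+f(F(z_\beta)+\varepsilon)$. Then $\beta'\to\beta$. By \eqref{gam} and equicontinuity, eventually $\gamma(z_{\beta'})<0$. Therefore $a^*\ge\Lambda(\beta')$.

In particular, the supremum in \eqref{astar} is attained at some $z^*\in\mathcal W$. By \eqref{gam}, every limit point of $z^*$ has $\gamma_0\le-\beta$. It also has $y^2/x\ge\Lambda(\beta)$. So $z^*\to z_\beta$. Using \eqref{gam} once more gives
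\[
\gamma_0(z^*)\le-\beta'',\qquad \beta''=f\ln R+fF(z_\beta)+o(f),
\]
and hence $a^*\le\Lambda(\beta'')$. Expand $\Lambda$ in the two bounds and let $\varepsilon\to0$. This gives \eqref{expand}, with $h_\beta$ the first term of $F(z_\beta)$.

\emph{Optimization.} Since $0<2\theta<\pi$, some power of $\xi_\beta$ has nonpositive real part. Since also $\xi_\beta^k\to0$, the maximum
\[
L_\beta=\max_{k\ge1}\ln|1-\xi_\beta^k|
\]
is positive and is attained on a finite set. The supremum over the other values of $k$ is strictly smaller than $L_\beta$. For $k\in\mathcal K_\beta$ we eventually have $m\ge nk$. So an order with $n-1$ spacings equal to $k$ exists, and for it the average in \eqref{expand} is $L_\beta+O(1/n)$. This proves (a).

In the evenly mixed order all spacings tend to infinity, so the average tends to $0<L_\beta$. This proves (b).

In the sorted order the average tends to $\ln|1-\xi_\beta|$. As $\beta\to0$ we have $\xi_\beta\to\rho$. So for each fixed $k$, the number $\ln|1-\xi_\beta^k|$ is negative for small $\beta$. This proves (c).
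\end{proof}

\begin{remark}
In Theorem \ref{thm:grating}, every order has $Aa^*/\kappa\to\Lambda(\beta)>0$, while $Aa_0/\kappa\to0$. So the exponent $1/(2f)$ in Theorem \ref{thm:sort}(a) cannot be replaced by $s/(2f)$ for any $s\in(0,1)$.
\end{remark}

\begin{remark}
The factor $\xi_\beta^k$ describes a wave that travels from one large platoon to the next and back. The best spacing is the one at which the reflections most reduce transmission, as in a Bragg mirror. This requires a backward connection.
\end{remark}

\section{Numerical examples}\label{sec:num}

The values in this section are evaluations of the formulas above, not simulations. We use $p=0.3$ and $\kappa=\pi/3\ \mathrm s^{-1}$, which correspond to the settings of \cite{hz2}.

\subsection{Decay rate}

Let $a=0.6\ \mathrm s^{-1}$ and $t_d=0.35$ s. Take equal numbers of platoons of sizes $2$ and $8$. Then $\eta\approx0.66$ and $b\approx0.59$, so Theorem \ref{thm:rate} applies. Table \ref{tab1} gives the limits as $m\to\infty$. On a long ring, the sorted order damps the slowest wave about $36\%$ faster than the alternating order. Both are faster than identical platoons of the same mean size, which attain the lower bound in \eqref{Ebounds}.

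\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Arrangement & $\lim E/S$ & $\lim S^2\delta$ (s$^{-1}$)\\
\hline
Sizes $2$ and $8$, sorted & $10.88$ & $137.6$\\
Sizes $2$ and $8$, alternating & $9.125$ & $101.3$\\
All sizes $5$ & $8$ & $78.1$\\
\hline
\end{tabular}
\caption{Decay rates from \eqref{rate} for rings with mean platoon size $5$.}
\label{tab1}
\end{table}

\subsection{Optimal spacing}

For $p=0.3$ the transition lies at $g\approx0.733$. Table \ref{tab2} evaluates \eqref{xi}. Sorting is optimal to first order in $f$ at $\beta=0.3$. At $\beta=0.1$ it is no longer optimal, but still beats even mixing. In the last two rows $|1-\xi_\beta|<1$, so it is worse than even mixing.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$\beta$ & $|\xi_\beta|$ & $\arg\xi_\beta$ & $|1-\xi_\beta|$ & $\max_k|1-\xi_\beta^k|$ & $\mathcal K_\beta$\\
\hline
$0.3$ & $0.420$ & $111^\circ$ & $1.218$ & $1.218$ & $\{1\}$\\
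$0.1$ & $0.282$ & $90^\circ$ & $1.040$ & $1.079$ & $\{2\}$\\
$0.01$ & $0.235$ & $53^\circ$ & $0.879$ & $1.017$ & $\{2\}$\\
$0.001$ & $0.231$ & $30^\circ$ & $0.809$ & $1.001$ & $\{4\}$\\
\hline
\end{tabular}
\caption{Optimal spacing of rare large platoons for $p=0.3$.}
\label{tab2}
\end{table}

\section{Conclusions}\label{sec:con}

A backward connection makes the order of unequal platoons matter for linear stability. On long rings with bounded sizes that meet the criterion of Theorem \ref{thm:all} with a margin, grouping platoons by size gives the fastest decay, and the gain is appreciable for realistic sizes.

For two sizes and no delay, the critical sensitivity has a transition at $f\ln R=\frac12\ln(1+1/p)$ when large platoons are rare. Above it, sorting asymptotically attains the lowest value that any order can have, and it can outperform even mixing by an unbounded factor. Below it, the effect of the order is of relative size $O(f)$, and the best arrangement is a grating. These two regimes involve ratios $R$ that grow exponentially in $1/f$. They show what the model allows, and are not estimates for a typical convoy.

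All results here concern the linearized model. We have not determined the order of least critical sensitivity for a general fixed fleet or for positive delay. Unequal forward and backward delays, and the effect of the order on large disturbances, also remain open.

\end{document}
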